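\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\esssup}{ess\,sup}
\def\R{\mathbb{R}}
\def\I{\mathbf{I}}
\def\X{\mathbf{X}}
\def\calX{\mathcal{X}}
\def\calG{\mathcal{G}}
\def\one{\mathbf{1}}

\begin{document}

\title{\bf Nearest Neighbour Estimation of the Density Information Matrix: the Exact Range of $k$ in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nearest neighbour estimator of the Density Information Matrix (DIM) was recently proposed by Hofmeyr. Its consistency was stated for smooth, compactly supported densities in dimension $p>4$, with a neighbour rank $k$ which diverges more slowly than $n^{(p-4)/(2p-4)}$. We determine exactly which sequences $k$ give consistency, in every dimension and assuming only that the Fisher information is finite. The estimator converges in mean to the DIM for every such density if and only if $k/n\to0$ and $k/n^{1-p/4}\to\infty$. In particular $k=1$ suffices when $p\geq5$, and any $k\to\infty$ with $k=o(n)$ suffices when $p=4$. Below the threshold the estimator fails for every continuous density. The proof uses an integration by parts formula for the population neighbour radius, and a variance bound which does not lose the factor $k^2$ of the Efron--Stein argument. We also show that the assumption of finite information cannot be removed.
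\end{abstract}

\section{Introduction}\label{sec:intro}

Linear dimension reduction looks for the few directions in which a multivariate sample shows structure, such as clusters or outliers. One way to rank directions is by their Fisher information relative to their variance, and this requires an estimate of the Density Information Matrix (DIM) of \citet{HL} and \citet{LY}.

\citet{Hof} proposed an estimate which uses just two neighbours of each observation. For $\calX=\{x_1,\dots,x_n\}\subset\R^p$, let $x_i^{(k)}$ be the $k$-th nearest neighbour of $x_i$ and $D_{i,k}=|x_i-x_i^{(k)}|$. The estimate is
\begin{equation}\label{eq:def}
I(\calX,k)=\frac{p}{2n}\sum_{i=1}^n\left(\Big(\frac1{D_{i,k}^2}+\frac1{D_{i,k+1}^2}\Big)\I-p\,\frac{(x_i^{(k)}-x_i^{(k+1)})(x_i^{(k)}-x_i^{(k+1)})^\top}{D_{i,k}^2D_{i,k+1}^2}\right).
\end{equation}
Theorem 1 of that paper asserts convergence in probability to the DIM when $p>4$, $k\to\infty$ and $k^{2-4/p}/n^{1-4/p}\to0$.\footnote{This is the condition used in the proof there. The statement has $p/4$ in place of $4/p$.} It assumes bounded support, two bounded derivatives on the interior of the support, and two uniformity conditions on the mass of small spheres and balls. These are called C1--C4. They exclude the Gaussian densities, and the theorem says nothing about $p\leq4$, fixed $k$, or $k\geq\sqrt n$.

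In this paper we assume only that the Fisher information is finite, so that the quantity being estimated exists. We show that (\ref{eq:def}) is consistent for all such densities precisely when $k=o(n)$ and the following holds.
\begin{center}
\begin{tabular}{ccccc}
$p=1$&$p=2$&$p=3$&$p=4$&$p\geq5$\\\hline
$k/n^{3/4}\to\infty$&$k/n^{1/2}\to\infty$&$k/n^{1/4}\to\infty$&$k\to\infty$&$k\geq1$
\end{tabular}
\end{center}

Estimation of Fisher information has a long history, mostly in one dimension. Kernel plug-in estimators were studied by \citet{Bha} and \citet{Cao}. Consistency under finite information alone is classical for the truncated kernel score estimates used in adaptive estimation \citep{Sto75,Bic}; see also the variational estimator of \citet{Don}. So it is not the existence of a consistent estimator which is at issue here. The statistic (\ref{eq:def}) involves no truncation, and its summands have size $(n/k)^{2/p}$, so any finite limit must come from cancellation among dependent terms. The general variance bound of \citet{Eva} for nearest neighbour statistics loses a factor $k^2$, which cannot be afforded when $p\leq4$. For entropy estimation with diverging $k$ and a smooth density, \citet{BSY} found the exact asymptotic variance by studying the joint counts in two overlapping balls. We also study those counts, but for functions of neighbour directions, and with no pointwise control of the density.

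Section~\ref{sec:dim} defines the DIM under finite information. Section~\ref{sec:theory} states the results and proves the main theorem, Section~\ref{sec:prac} treats the modified estimator used in practice, and Section~\ref{sec:disc} concludes. The remaining proofs are collected at the end.

\section{The Density Information Matrix}\label{sec:dim}

Let $f$ be a density on $\R^p$, with law $\mu$, and put $g=\sqrt f$. We say that $f$ has \emph{finite information} if $g$ belongs to the Sobolev space $H^1(\R^p)$. In this case the score $\rho=2\nabla g/g$ is defined $\mu$-almost everywhere, $\nabla f=\rho f$ in the weak sense, and the DIM is
\[
I(f)=\int\rho\rho^\top d\mu=4\int\nabla g\,\nabla g^\top dx.
\]
This is the Fisher information matrix of the location family of $f$. The density may vanish and may have heavy tails. For $p\geq2$ it may be unbounded on every open set. Every compactly supported $f\in C^2(\R^p)$ has finite information, because $|\nabla f|^2\leq2f\sup\|\nabla^2f\|$.

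We record one consequence. Let $v_0$ be the volume of the unit ball, $f^*$ the Hardy--Littlewood maximal function of $f$, and $W=(v_0f^*)^{2/p}$. By Sobolev's inequality $f\in L^{p/(p-2)}$ if $p\geq3$, $f\in L^a$ for all $1\leq a<\infty$ if $p=2$, and $f$ is bounded if $p=1$. The maximal inequality gives $\int (f^*)^af\leq C\int f^{1+a}$ for $a>0$. Hence
\begin{equation}\label{eq:W}
\int W^qd\mu<\infty,\qquad\text{where } q=2\text{ if }p\leq4,\quad q=\frac p{p-2}\text{ if }p\geq5.
\end{equation}

\section{Consistency of $I(\calX,k)$ for the DIM}\label{sec:theory}

Let $X_1,X_2,\dots$ be independent with density $f$, and let $\X_n=\{X_1,\dots,X_n\}$. We write $B_r(x)$ for the closed ball, $\oint_{B_r(x)}$ for the integral over its surface, and $F_x(r)=\mu(B_r(x))$. For $0<\tau<1$ put
\[
R(x,\tau)=\min\{r:F_x(r)\geq\tau\},\qquad B(x,\tau)=B_{R(x,\tau)}(x).
\]
The ball $B(x,\tau)$ has mass $\tau$. The function $R(\cdot,\tau)$ is $1$-Lipschitz and bounded away from zero. Throughout, $t=k/n$ and $\|\cdot\|$ is the Frobenius norm. Positive constants $C,c$ may depend on $p$ and $f$, but not on $n$ or $x$.

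\begin{theorem}\label{thm:main}
Let $p\geq1$ and $1\leq k=k(n)\leq n-2$. The following are equivalent.
\begin{itemize}
\item[(a)] $k/n\to0$ and $k/n^{1-p/4}\to\infty$.
\item[(b)] $E\|I(\X_n,k)-I(f)\|\to0$ for every density $f$ with finite information.
\item[(c)] $I(\X_n,k)\to I(f)$ in probability for every density $f\in C_c^\infty(\R^p)$.
\end{itemize}
\end{theorem}

The second condition in (a) says that $n^{-1/2}(n/k)^{2/p}\to0$. The next result shows that it is needed for each continuous density, and not only in the worst case.

\begin{theorem}\label{thm:lower}
Suppose that $f$ lies between two positive constants on some ball, and that $k/n\to0$. Then there is $c>0$ such that, for all large $n$,
\[
\inf_{a\in\R}P\Big(|\tr I(\X_n,k)-a|\geq c\,n^{-1/2}(n/k)^{2/p}\Big)\geq c.
\]
\end{theorem}

\paragraph{The Assumption of Finite Information}
Among bounded continuous densities, finite information is also necessary for convergence in mean to a finite limit. A jump at the edge of the support can cause divergence too.

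\begin{proposition}\label{prop:inf}
Let $k>2/p$ and $k/n\to0$.
\begin{itemize}
\item[(i)] If $f$ is bounded and continuous and does not have finite information, then $E\tr I(\X_n,k)\to\infty$.
\item[(ii)] If $f$ is uniform on a ball, then $E\tr I(\X_n,k)\geq c(n/k)^{1/p}$ for large $n$. If also $p>4$ and $k^{2-4/p}/n^{1-4/p}\to0$, then $\tr I(\X_n,k)\to\infty$ in probability.
\end{itemize}
\end{proposition}

The density in (ii) satisfies C1--C4, by the criterion in the appendix of \citet{Hof}. The theorem stated there therefore needs a further condition at the boundary. Its proof applies Taylor's formula on spheres which may leave the support, so the natural reading is that $f$ is twice differentiable on all of $\R^p$, with bounded derivatives. On that reading $f$ has finite information, and the statement is a special case of Theorem~\ref{thm:main}.

\medskip
We now prove Theorem~\ref{thm:main}. In Sections~\ref{sec:fixed}--\ref{sec:fluct}, $f$ has finite information. We use the cone lemma of \citet{Sto77} in two forms \citep[Lemma 6.2 and Corollary 6.1]{GKKW}. There is a constant $\gamma_p$ such that
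\begin{equation}\label{eq:stone}
\mu\{x:y\in B(x,\tau)\}\leq\gamma_p\tau\qquad\text{for all }y,\tau,
\end{equation}
and such that, almost surely, each sample point is among the $k$ nearest neighbours of at most $\gamma_pk$ others.

\subsection{Estimation at a Fixed Point}\label{sec:fixed}

Condition on $X_i=x$, and write its $k$-th and $(k+1)$-th neighbours as $x+ru$ and $x+sv$, with $|u|=|v|=1$. Expanding (\ref{eq:def}) gives $I(\X_n,k)=\frac1n\sum_i\Phi_i$, where
\begin{equation}\label{eq:Phi}
\Phi_i=\frac p2\left(\frac{\I-puu^\top}{s^2}+\frac{\I-pvv^\top}{r^2}+p\,\frac{uv^\top+vu^\top}{rs}\right),\qquad\tr\Phi_i=p^2\,\frac{u\cdot v}{rs}.
\end{equation}
Whatever the value of $x$, the masses $T_1=F_x(r)$ and $T_2=F_x(s)$ are the $k$-th and $(k+1)$-th order statistics of $n-1$ uniform variables. The usual beta and Chernoff estimates give, for $y\geq1$ and $a>0$,
\begin{equation}\label{eq:beta}
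\begin{gathered}
P(T_2/T_1>y)=y^{-k},\qquad E(T_2/t)^a\leq C_a,\qquad E(t/T_1)^a\leq C_a\ \text{ if }k>a,\\
E|T_j-t|\leq Ct/\sqrt k,\qquad P(T_1<t/2\text{ or }T_2>2t)\leq Ce^{-ck}.
\end{gathered}
\end{equation}
These remain true if one other observation is deleted. The last two also remain true if one other observation is held fixed, since this shifts ranks by at most one. Almost surely $r=R(x,T_1)$ and $s=R(x,T_2)$, and
\begin{equation}\label{eq:size}
\|\Phi_i\|\leq CR(x,T_1)^{-2},\qquad R(x,\tau)^{-2}\leq W(x)\tau^{-2/p}.
\end{equation}
In particular $\Phi_i$ is integrable when $k>2/p$.

Let $\sigma_{x,r}$ be the law on the unit sphere with density proportional to $f(x+r\,\cdot)$. Here $f$ on a sphere means the square of the Sobolev trace of $g$, and $\sigma_{x,r}$ is taken to be uniform if that trace vanishes. For a ball $B=B_r(x)$ of mass $\tau>0$ define
\begin{gather*}
m=\int u\,d\sigma_{x,r},\qquad Q=\int(\I-puu^\top)\,d\sigma_{x,r},\qquad\kappa=\frac r{p\tau}\oint_Bf,\\
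b=\frac1{\tau r^2}\int_B(y-x)\,d\mu(y),\qquad H=\frac1\tau\int_B|\rho|^2d\mu,\qquad\eta=r^2H.
\end{gather*}
For $B=B(x,\tau)$ we write $m(x,\tau)$, $Q(x,\tau)$, and so on. As noted by \citet{Hof}, given $(x,r,s)$ the directions $u,v$ are independent with laws $\sigma_{x,r},\sigma_{x,s}$. The conditional mean of $\Phi_i$ is therefore $G(x,T_1,T_2)$, where
\begin{equation}\label{eq:G}
G(x,\tau_1,\tau_2)=\frac p2\Big(\frac{Q_1}{R_2^2}+\frac{Q_2}{R_1^2}\Big)+\frac{p^2}2\,\frac{m_1m_2^\top+m_2m_1^\top}{R_1R_2}
\end{equation}
and the subscript $j$ denotes evaluation at $(x,\tau_j)$. The following lemma replaces Taylor's formula.

\begin{lemma}\label{lem:local}
For a ball $B_r(x)$ of mass $\tau>0$, put $\tilde g(z)=(v_0r^p/\tau)^{1/2}g(x+rz)$. Then
\begin{gather}
\|\tilde g-1\|_{H^1(B_1(0))}\leq C\sqrt\eta,\label{eq:poinc}\\
|\kappa-1|+\sup_{0<\theta\leq1}|F_x(\theta r)/\tau-\theta^p|\leq C(\sqrt\eta+\eta),\label{eq:kappa}\\
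|m|+\|Q\|+r|b|\leq C\min(1,\sqrt\eta).\label{eq:mQ}
\end{gather}
For $\mu$-almost every $x$, along the balls $B(x,\tau)$ with $\tau\to0$,
\begin{equation}\label{eq:limits}
\frac\tau{v_0R^p}\to f(x),\quad\eta\to0,\quad\frac mR\to\frac{\rho(x)}p,\quad b\to\frac{\rho(x)}{p+2},\quad\frac{\kappa-1}R\to0.
\end{equation}
\end{lemma}

\begin{proof}
On the unit ball $\tilde g^2$ has average $1$ and $|\nabla\tilde g|^2$ has average $\eta/4$. By Poincar\'e's inequality $\tilde g$ is within $C\sqrt\eta$ of its average in $L^2$. That average is nonnegative, and so it is within $C\sqrt\eta$ of $1$. This proves (\ref{eq:poinc}).

By the trace inequality, $\tilde g^2-1$ then has $L^1$ norm at most $C(\sqrt\eta+\eta)$ on both the ball and the sphere. Now $\kappa-1$, $\kappa m$ and $\kappa Q$ are the averages over the sphere of $\tilde g^2-1$ multiplied by $1$, $u$ and $\I-puu^\top$. Also $rb$ is the average over the ball of $z(\tilde g^2-1)$. This gives (\ref{eq:kappa}), and gives (\ref{eq:mQ}) when $\eta$ is small enough to force $\kappa\geq1/2$. For larger $\eta$, (\ref{eq:mQ}) holds because its left side is bounded.

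Finally, the divergence theorem gives
\[
\frac mr=\frac1{p\kappa\tau}\int_B\nabla f,\qquad b=\frac1{2\tau}\int_B\Big(1-\frac{|y-x|^2}{r^2}\Big)\nabla f,\qquad\frac{\kappa-1}r=\frac1{p\tau}\int_B\frac{y-x}r\cdot\nabla f.
\]
So (\ref{eq:limits}) holds at each Lebesgue point of $f$, $\nabla f$ and $|\nabla g|^2$ at which $f>0$.
\end{proof}

The limit of $b$ is the mean shift formula of \citet{FH}. The next lemma lets us integrate these limits.

\begin{lemma}\label{lem:dom}
The family $\{H(\cdot,\tau):0<\tau<1\}$ is uniformly integrable with respect to $\mu$. Further, let $\alpha>1/p$, $0<\tau'<\tau<1$, $d=\lceil\log_2(\tau/\tau')\rceil$ and $\tau_j=\min(2^j\tau',\tau)$. Then
\begin{equation}\label{eq:chain}
R(x,\tau)>2^{\alpha d}R(x,\tau')\quad\Longrightarrow\quad R(x,\tau')^{-2}\leq C_\alpha\sum_{j=1}^d4^{\alpha j}H(x,\tau_j).
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{eq:stone}) and Fubini's theorem, $\int(H(\cdot,\tau)-M)_+d\mu\leq\gamma_p\int(|\rho|^2-M)_+d\mu$ for every $M\geq0$. This is the first claim.

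For the second, take the first $j$ with $R(x,\tau_j)>2^\alpha R(x,\tau_{j-1})$, and put $r=2^\alpha R(x,\tau_{j-1})$. Then $r\leq2^{\alpha j}R(x,\tau')$, and $B_r(x)$ has mass between $\tau_j/2$ and $\tau_j$. The concentric ball $B(x,\tau_{j-1})$ carries at least half of this mass, but only a fraction $2^{-\alpha p}<1/2$ of the volume. By (\ref{eq:kappa}), $\eta\geq c_\alpha$ for $B_r(x)$. Hence $c_\alpha r^{-2}\leq2H(x,\tau_j)$.
\end{proof}

\subsection{Averaging Over the Sample: the Mean}\label{sec:mean}

The terms of (\ref{eq:G}) which contain $Q$ involve second differences of $f$, and we have no control of second derivatives. We remove these terms by integrating by parts.

The functions $F_x(r)$ and $M(x,r)=\int_{B_r(x)}(y-x)\,d\mu(y)$ are continuously differentiable for $r>0$, with
\[
\partial_rF=\oint f,\quad\nabla_xF=\oint uf,\quad\partial_rM=r\oint uf,\quad\nabla_xM=r\oint uu^\top f-F\,\I,
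\]
where $u$ is the outward normal. To see this, approximate $g$ in $H^1$ by smooth functions; the surface integrals converge locally uniformly by the trace inequality. For each $x$, the variable $|X_1-x|$ has density $\partial_rF_x$, so $\kappa(x,\tau)>0$ for almost every $\tau$. We discard a null set of $\tau$ and assume that $\kappa(x,\tau)>0$ for almost every $x$. Differentiating $F_x(R(x,\tau))=\tau$ then gives
\begin{equation}\label{eq:gradR}
\nabla R(\cdot,\tau)=-m(\cdot,\tau)\qquad\text{almost everywhere.}
\end{equation}
The field $V(x)=M(x,R(x,\tau))/\tau=R^2b$ is locally Lipschitz, and the chain rule gives
\[
\nabla V=\kappa(\I-Q)-p\kappa mm^\top-\I.
\]
Write $A^\circ=A-p^{-1}(\tr A)\I$. Since $\tr Q=0$, we obtain
\begin{equation}\label{eq:Qid}
Q=-(\nabla V)^\circ-p\kappa(mm^\top)^\circ+(1-\kappa)Q.
\end{equation}

\begin{lemma}\label{lem:cancel}
Let $K(\tau,\tau')=\int Q(x,\tau)R(x,\tau')^{-2}d\mu(x)$ and $\alpha>1/p$. Then $\|K(\tau,\tau')\|\leq C_\alpha\max(1,\tau/\tau')^{2\alpha}$. Moreover $K(\tau,\tau')\to0$ as $\tau,\tau'\to0$ with $\tau/\tau'$ bounded away from $0$ and $\infty$.
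\end{lemma}

\begin{proof}
Unmarked quantities are evaluated at $(x,\tau)$, and $R',H'$ at $(x,\tau')$. Put $L=1$ if $\tau\leq\tau'$, and otherwise $L=2^{\alpha d}$ with $d$ as in Lemma~\ref{lem:dom}. Let $w=\max(R',R/L)^{-2}$. Then $w$ is bounded and $wR^2\leq L^2$. By (\ref{eq:gradR}) and (\ref{eq:mQ}), $|\nabla\log w|^2\leq C(H+H')$.

The field $wV$ is bounded, and its gradient is $\mu$-integrable since $\|\nabla V\|\leq C(1+\eta)$ and $|b|^2\leq CH$. Thus $fwV\in W^{1,1}(\R^p)$, and its gradient integrates to zero. With (\ref{eq:Qid}) this gives
\begin{equation}\label{eq:ibp}
\int wQ\,d\mu=\int wR^2\left\{\big((\rho+\nabla\log w)b^\top\big)^\circ-p\kappa\frac{(mm^\top)^\circ}{R^2}+\frac{(1-\kappa)Q}{R^2}\right\}d\mu.
\end{equation}
By (\ref{eq:kappa}) and (\ref{eq:mQ}), $\kappa|m|^2+|1-\kappa|\|Q\|\leq C\eta$ for all values of $\eta$. So the expression in braces has norm at most $C(|\rho|^2+H+H')$. Also $K$ differs from (\ref{eq:ibp}) by at most $C\int_{\{R>LR'\}}(R')^{-2}d\mu$, which is at most $C_\alpha L^2$ by (\ref{eq:chain}). This proves the bound.

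Now let $\tau,\tau'\to0$ as in the statement, so that $L$ stays bounded. For $\mu$-almost every $x$ we have $R/R'\sim(\tau/\tau')^{1/p}$, so eventually $R\leq LR'$ and $w=(R')^{-2}$. Then $\nabla\log w\to2\rho/p$. By (\ref{eq:limits}), and since $\|Q\|/R\leq C\sqrt H$ stays bounded, the expression in braces tends to
\[
\Big(\frac{1+2/p}{p+2}-\frac1p\Big)(\rho\rho^\top)^\circ=0.
\]
By Lemma~\ref{lem:dom}, both (\ref{eq:ibp}) and the integral over $\{R>LR'\}$ have uniformly integrable integrands. Both therefore tend to zero.
\end{proof}

Suppose that $k>2/p$ and $k/n\to0$. Choose $\alpha$ with $2/p<2\alpha<\lfloor2/p\rfloor+1$. By (\ref{eq:beta}), $T_2\to0$ in probability and $(T_2/T_1)^{2\alpha}$ is uniformly integrable. Hence $EK(T_1,T_2)$ and $EK(T_2,T_1)$ tend to zero. The last term of (\ref{eq:G}) has norm at most $C(H_1+H_2)$, and tends to $\rho\rho^\top$ as $\tau_1,\tau_2\to0$. Its $\mu$-integral is thus bounded and tends to $I(f)$. We have shown that
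\begin{equation}\label{eq:mean}
EI(\X_n,k)\to I(f)\qquad\text{whenever }k>2/p\text{ and }k/n\to0.
\end{equation}

\subsection{Averaging Over the Sample: the Fluctuations}\label{sec:fluct}

We need two variance bounds for sums of terms $\xi_i=\phi(X_i,X_i^{(k)},X_i^{(k+1)})$, with $\phi$ real valued. The first is the Efron--Stein argument, as in \citet{Eva}. Let a tilde denote a quantity computed without $X_n$. Deleting $X_n$ changes $\xi_i$, $i<n$, only if $X_n$ is among the $k+1$ nearest neighbours of $X_i$. This happens for at most $\gamma_p(k+1)$ indices. For $i=1$ it has probability $(k+1)/(n-1)$ given $\xi_1$, and probability $\tilde T_2$ given $X_1,\dots,X_{n-1}$. The Efron--Stein inequality $\Var S\leq nE(S-\tilde S)^2$ and Cauchy--Schwarz give
\begin{equation}\label{eq:ES}
\Var\Big(\frac1n\sum_i\xi_i\Big)\leq\frac{Ck^2}n\Big(E\xi_1^2+E\big[\tilde\xi_1^2\,\tilde T_2/t\big]\Big).
\end{equation}

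The second bound removes the factor $k^2$ where $f$ is nearly constant in the sense of (\ref{eq:poinc}). For small $t$ put
\[
h_x=R(x,20^pt)/20,\qquad\eta_x=\eta(x,20^pt).
\]
Call $x$ \emph{regular} if $\eta_x\leq\epsilon_0$, where $\epsilon_0$ is a small constant depending only on $p$. Call a radius $r$ \emph{admissible} for $x$ if $t/2\leq F_x(r)\leq2t$. For regular $x,z$, write $x\sim z$ if $B(x,2t)$ meets $B(z,2t)$. The next two lemmas are proved at the end of the paper.

\begin{lemma}\label{lem:reg}
Let $x$ be regular, $h=h_x$ and $k\geq10$.
\begin{itemize}
\item[(i)] Admissible radii lie in $[h/3,3h]$. If $x\sim z$, then $h/2\leq h_z\leq2h$ and $|x-z|\leq9h$. In particular $\mu\{z:z\sim x\}\leq20^pt$.
\item[(ii)] For $h/6\leq r\leq3h$ and $|e|=1$, $\oint_{B_r(x)}\one\{u\cdot e\geq1/2\}f\geq ct/h$.
\item[(iii)] For $\tau_1,\tau_2\in[t/2,2t]$ we have $|m(x,\tau_j)|+\|Q(x,\tau_j)\|\leq C\sqrt{\eta_x}$ and
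\[
\|G(x,\tau_1,\tau_2)-G(x,t,t)\|^2\leq Ch^{-4}\eta_x(|\tau_1-t|+|\tau_2-t|)/t.
\]
\item[(iv)] If $|y-x|\leq3h$, then $\int_{|e|=1}\esssup_{h/6\leq\lambda\leq6h}f(y+\lambda e)\,de\leq Ct/h^p$.
\item[(v)] For $\nu\in\{1,2\}$, $\int_{B_{9h}(x)}(1+k|z-x|/h)^{-\nu}d\mu(z)\leq C\Lambda_\nu/n$. Here $\Lambda_\nu=\log k$ if $p=\nu=1$, and $\Lambda_\nu=1$ otherwise.
\end{itemize}
\end{lemma}

Say that $\phi$ is \emph{centred of order $1$} if $\phi(x,x+ru,x+sv)$ has mean zero under $\sigma_{x,r}\otimes\sigma_{x,s}$, for all $x,r,s$. Say that it is \emph{centred of order $2$} if it has mean zero in each of $u,v$ when the other is held fixed.

\begin{lemma}\label{lem:var}
Let $k\geq10$, let $t$ be small, and let $\calG$ be a measurable set of regular points. Suppose that $\phi(x,x+ru,x+sv)$ vanishes unless $x\in\calG$ and $r<s$ are admissible for $x$. Suppose also that $\phi$ is centred of order $\nu$, and that $|\phi|\leq h_x^{-a}$ with $a\in\{1,2\}$. Then
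\[
\Var\Big(\frac1n\sum_i\xi_i\Big)\leq\frac{C\Lambda_\nu}n\int_\calG h_x^{-2a}\,d\mu(x).
\]
\end{lemma}

Now assume condition (a) of Theorem~\ref{thm:main}. For large $n$ it implies $k>4/p$. Fix a matrix entry, and let $\Phi_i$ and $G$ denote that entry. We split $\frac1n\sum_i\Phi_i$ into finitely many parts, and show that each has absolute mean or variance tending to zero. Together with (\ref{eq:mean}), this proves (b).

\paragraph{Step 1: Very high density.}
Put $\lambda_n=\infty$ if $p\leq4$ and $\lambda_n=n^{1-2/p}$ if $p\geq5$. Let $\omega=t^{-2/p}W\one\{W\leq\lambda_n\}$. We claim that
\begin{equation}\label{eq:trunc}
t^{-2/p}\int_{\{W>\lambda_n\}}W\,d\mu\to0,\qquad\frac1n\int\omega^2d\mu\to0.
\end{equation}
For $p\leq4$ this follows from (\ref{eq:W}) and $n^{-1}t^{-4/p}\to0$. For $p\geq5$ we have $1<q<2$, $t^{-2/p}\leq\lambda_n^{q-1}$ and $n^{-1}t^{-4/p}\leq\lambda_n^{q-2}$. The two expressions are then at most
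\[
\int_{\{W>\lambda_n\}}W^qd\mu\qquad\text{and}\qquad\int_{\{W\leq\lambda_n\}}W^q(W/\lambda_n)^{2-q}d\mu,
\]
and both tend to zero by dominated convergence. This is the truncation used in the Marcinkiewicz--Zygmund law of large numbers; Sobolev's inequality supplies exactly the moment it needs. By (\ref{eq:size}) and (\ref{eq:trunc}), the terms with $W(X_i)>\lambda_n$ contribute $o(1)$ in absolute mean. We discard them.

\paragraph{Step 2: Atypical radii.}
Call $i$ \emph{typical} if $k\geq10$ and both of its neighbour distances are admissible for $X_i$. The atypical terms are bounded by $C\omega(X_i)(t/T_1)^{2/p}$, and occur with probability at most $Ce^{-ck}$. By (\ref{eq:ES}), (\ref{eq:beta}) and H\"older's inequality, their contribution has variance at most
\[
Ck^2e^{-ck}\,n^{-1}\int\omega^2d\mu\to0.
\]

\paragraph{Step 3: Irregular points.}
The typical terms with $X_i$ irregular contribute at most $C\int_{\{\eta_x>\epsilon_0\}}R(x,t/2)^{-2}d\mu$ in absolute mean. Apply Lemma~\ref{lem:dom} with $\tau'=t/2$ and $\tau=20^pt$. For an irregular $x$, either the premise of (\ref{eq:chain}) holds, or
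\[
R(x,t/2)^{-2}\leq CR(x,20^pt)^{-2}\leq CH(x,20^pt)/\epsilon_0.
\]
So the integrand is uniformly integrable. By (\ref{eq:limits}), $\mu\{\eta_x>\epsilon_0\}\to0$, and the contribution tends to zero.

\medskip
There remain the typical terms with $X_i\in\calG=\{x\text{ regular}:W(x)\leq\lambda_n\}$. Let $\iota_i$ indicate such a term, and let $G_i=G(X_i,T_1,T_2)$ be the conditional mean of $\Phi_i$. Note that $h_x^{-2}\leq C\omega(x)$ on $\calG$.

\paragraph{Step 4: The directions.}
The terms $\iota_i(\Phi_i-G_i)$ are centred of order $1$ and bounded by $Ch_x^{-2}$. For $p\geq2$, Lemma~\ref{lem:var} bounds the variance of their average by $Cn^{-1}\int\omega^2d\mu\to0$. For $p=1$ we have $\Phi_i=uv/(rs)$, and
\[
\Phi_i-G_i=\frac{(u-m_1)(v-m_2)}{rs}+\frac{m_2(u-m_1)+m_1(v-m_2)}{rs}.
\]
The first part is centred of order $2$, so the same bound applies to it. The second is centred of order $1$. It is bounded by $Ch_x^{-2}\sqrt{\eta_x}\leq Ch_x^{-1}t^{-1/2}$, since $H(x,\tau)\leq C/\tau$. Its average has variance at most $Cn^{-1}t^{-3}\log k$, which tends to zero because $t\geq n^{-1/4}$ eventually.

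\paragraph{Step 5: The radii.}
Let $\bar G(x)$ be the mean of $\iota_1G_1$ when $X_1=x$ and its neighbours are taken from $X_3,\dots,X_n$. Since $|\bar G|\leq C\omega$, the average of the independent terms $\bar G(X_i)$ has variance tending to zero. It remains to treat $\zeta_i=\iota_iG_i-\bar G(X_i)$. Compare both of its terms with $G(x,t,t)$. By Lemma~\ref{lem:reg}(iii) and (\ref{eq:beta}), for every $z$,
\[
E[\zeta_1^2\mid X_1=x,X_2=z]\leq\beta(x)^2:=Ck^{-1/2}h_x^{-2}H(x,20^pt)\one_\calG(x).
\]
By Lemma~\ref{lem:reg}(i) and $2\beta(x)\beta(z)\leq\beta(x)^2+\beta(z)^2$, the pairs with $x\sim z$ contribute at most $Ct\int\beta^2d\mu$ to $|E\zeta_1\zeta_2|$.

Let $x,z\in\calG$ with $x\not\sim z$, and condition on $X_1=x$, $X_2=z$. For $l\geq3$, let $Y_l$ equal $X_l$ if $X_l\in B(x,2t)$, and a dummy symbol otherwise. Define $Y_l'$ in the same way from $B(z,2t)$. Then $\zeta_1$ and $\zeta_2$ are mean zero functions of $(Y_l)$ and $(Y_l')$. If $\psi,\psi'$ vanish at the dummy symbol, then $\psi(Y_l)\psi'(Y_l')=0$ and $(E\psi(Y_l))^2\leq2tE\psi(Y_l)^2$, and similarly for $\psi'$. So the maximal correlation of $Y_l$ and $Y_l'$ is at most $2t/(1-2t)$. For independent pairs, the maximal correlation of the two sequences equals the largest maximal correlation of a single pair \citep{Wit}. The conditional covariance is therefore at most $Ct\beta(x)\beta(z)$ in absolute value. Altogether,
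\[
E\Big(\frac1n\sum_i\zeta_i\Big)^2\leq Ct\int\beta^2d\mu\leq Ck^{-1/2}\sup_x\frac t{R(x,t)^2}.
\]
If $p\geq3$, H\"older's inequality gives $tR(x,t)^{-2}\leq C\|f\|_{L^{p/(p-2)}(B(x,t))}$. This tends to zero uniformly in $x$, because $f^{p/(p-2)}dx$ is a finite measure which is absolutely continuous with respect to $\mu$. If $p=2$, then $f\in L^4$ gives $tR^{-2}\leq Ct^{-1/3}\leq Cn^{1/6}$, while $k^{-1/2}\leq n^{-1/4}$. If $p=1$, then $tR^{-2}\leq C/t\leq Cn^{1/4}$, while $k^{-1/2}\leq n^{-3/8}$. In each case the bound tends to zero. This proves that (a) implies (b).

\subsection{Necessity of the Conditions on $k$}

Clearly (b) implies (c). Assume (c), and suppose that $k/n\geq\tau>0$ along a subsequence. If $f\leq1$, then (\ref{eq:size}) and (\ref{eq:beta}) give $E|\tr I(\X_n,k)|\leq C_p\tau^{-2/p}$ along that subsequence, with $C_p$ independent of $f$. By Fatou's lemma, $\tr I(f)\leq C_p\tau^{-2/p}$ for every density $f\in C_c^\infty$ with $f\leq1$. This is false: given one such density $f_0$, a sum of $j$ disjointly supported translates of $f_0(j^{1/p}\,\cdot)$ is another, and its DIM is $j^{2/p}I(f_0)$. Hence $k/n\to0$. Theorem~\ref{thm:lower}, proved below, now forces $n^{-1/2}(n/k)^{2/p}\to0$. This is (a), and the proof of Theorem~\ref{thm:main} is complete.

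\section{Practicalities}\label{sec:prac}

For applications, \citet{Hof} averages $I(\calX,k)$ over $k_0\leq k\leq k_1$; call the result $\bar I$. Each eigenvalue of $\bar I$, with unit eigenvector $e$, is then raised if necessary to $(e^\top\hat\Sigma e+\epsilon)^{-1}$, where $\hat\Sigma$ is the sample covariance and $\epsilon\geq0$. Call this matrix $\bar I^*$.

\begin{corollary}
Let $f$ have finite information, $k_1/n\to0$ and $k_0/n^{1-p/4}\to\infty$. Then $E\|\bar I-I(f)\|\to0$. If also $E|X_1|^2<\infty$, then $\bar I^*\to I(f)$ in probability.
\end{corollary}

\begin{proof}
For the first claim, apply Theorem~\ref{thm:main} to the $k\in[k_0,k_1]$ with the largest mean error. For the second, let $\Sigma$ be the covariance of $X_1$. The Cram\'er--Rao inequality gives $e^\top I(f)e\geq(e^\top\Sigma e)^{-1}$ for all unit $e$. So no eigenvalue is raised by more than
\[
\|\bar I-I(f)\|+\sup_{|e|=1}\big|(e^\top\hat\Sigma e)^{-1}-(e^\top\Sigma e)^{-1}\big|,
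\]
which tends to zero in probability.
\end{proof}

The experiments in that paper take $k_0$ and $k_1$ of order $\log n$, and include Gaussian data. The corollary covers this choice for every $p\geq4$, whether or not the eigenvalues of $I(f)$ are distinct.

\section{Discussion and Conclusions}\label{sec:disc}

The estimator (\ref{eq:def}) needs no assumption on the density beyond finite information, and it works in every dimension once $k$ is large enough. The dimension matters only through the noise level $n^{-1/2}(n/k)^{2/p}$. This explains why four is the critical dimension for fixed $k$, and why a larger $k$ restores consistency in lower dimensions.

Some questions are not settled here. We give no rate for the bias, which would require more smoothness. The necessity of finite information is proved for bounded continuous densities, and not for all densities. Finally, Theorem~\ref{thm:lower} concerns a single value of $k$, and averaging over $k$ may lower the threshold when $p\leq3$.

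\section*{Additional Proofs}

\subsection*{Proof of Lemma~\ref{lem:reg}}

Let $\tilde g$ be the function of Lemma~\ref{lem:local} for the ball $B_{20h}(x)$.

(i) By (\ref{eq:kappa}), $|F_x(r)-t(r/h)^p|\leq C\sqrt{\epsilon_0}\,t$ for $r\leq20h$. For small $\epsilon_0$ this gives $F_x(h/3)<t/2$ and $F_x(3h)>2t$. If $x\sim z$, then $|x-z|\leq3(h_x+h_z)$, while $|h_x-h_z|\leq|x-z|/20$. The remaining claims follow.

(ii), (iii) For $1/120\leq\theta,\theta'\leq1$, the trace inequality and Cauchy--Schwarz along rays give
\[
\|\tilde g(\theta\,\cdot)-1\|_{L^2}\leq C\sqrt{\eta_x},\qquad\|\tilde g(\theta\,\cdot)-\tilde g(\theta'\cdot)\|_{L^2}^2\leq C\eta_x|\theta-\theta'|,
\]
with norms taken on the unit sphere. The first bound gives (ii) and the first part of (iii). By (ii), $|R(x,\tau_j)-R(x,t)|\leq Ch|\tau_j-t|/t$. By the second bound, $m$ and $Q$ therefore change by at most $C(\eta_x|\tau_j-t|/t)^{1/2}$ between $t$ and $\tau_j$. Substituting in (\ref{eq:G}) proves (iii).

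(iv) After rescaling, the segments in question have fixed length and lie in the unit ball. On almost every one of them, the essential supremum of $\tilde g^2$ is at most $C\int(\tilde g^2+|\nabla\tilde g|^2)\,d\lambda$. Integrate over $e$ and use (\ref{eq:poinc}), noting that $\lambda$ is bounded away from zero.

(v) For $p\geq2$, apply the divergence theorem to $\tilde g^2z/|z|$:
\[
(p-1)\int_{B_1(0)}\frac{\tilde g^2}{|z|}\leq\oint_{B_1(0)}\tilde g^2+2\int_{B_1(0)}\tilde g|\nabla\tilde g|\leq C.
\]
So the integral in (v) is at most $Ct/k=C/n$. For $p=1$ we have $\tilde g\leq C$, and the claim follows by direct integration.\qed

\subsection*{Proof of Lemma~\ref{lem:var}}

We have $E\xi_1=0$ and $E\xi_1^2\leq\int_\calG h_x^{-2a}d\mu$, so it suffices to show that
\begin{equation}\label{eq:cov}
|E\xi_1\xi_2|\leq\frac{C\Lambda_\nu}n\int_\calG h_x^{-2a}d\mu.
\end{equation}
Condition on $X_1=x$ and $X_2=z$, both in $\calG$, and write $h=h_x$. If $x\sim z$, then $|\xi_1\xi_2|\leq Ch^{-2a}$.

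\paragraph{Shared neighbours.}
Rank the points $X_3,\dots,X_n$ by distance from $x$, and also by distance from $z$. Let $\pi(x,z)$ be the probability that one of them has both ranks within $3$ of $k$, and lies at an admissible distance from both $x$ and $z$. This vanishes unless $x\sim z$. We claim that
\begin{equation}\label{eq:shared}
\int_\calG\pi(x,z)\,d\mu(z)\leq C/n.
\end{equation}
Fix $j,j'$ within $3$ of $k$. Condition on the $j$-th neighbour of $x$ being $y$, at an admissible distance. The other points then consist of $j-1$ independent draws from $\mu$ conditioned on $B_{|y-x|}(x)$, and $n-2-j$ from $\mu$ conditioned on its complement. Their laws sum to at least $n\mu/4$.

Write $z=y+\lambda e$ with $|e|=1$. For fixed $e$ the balls $B_\lambda(y+\lambda e)$ increase with $\lambda$. Let $\lambda_l\in(0,\infty]$ be the time at which the $l$-th of the other points enters them. Let $N(\lambda)$ count the points which have entered, and let $N_{-l}(\lambda)$ omit the $l$-th. The rank of $y$ from $z$ is $N(\lambda)+1$. By independence, and since the finite $\lambda_l$ are distinct,
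\[
\sum_l\int_0^\infty P(N(\lambda)=j'-1)\,P(\lambda_l\in d\lambda)\leq\sum_lP\big(\lambda_l<\infty,\ N_{-l}(\lambda_l)\in\{j'-2,j'-1\}\big)\leq2.
\]
Let $U_e$ be the set of $\lambda$ such that $z\in\calG$ and $\lambda$ is admissible for $z$. By Lemma~\ref{lem:reg}(i), $U_e\subset[h/6,6h]$. On $U_e$, Lemma~\ref{lem:reg}(ii) gives
\[
\frac d{d\lambda}\mu(B_\lambda(y+\lambda e))=\oint_{B_\lambda(z)}(1+u\cdot e)f\geq ct/h.
\]
Hence $\int_{U_e}P(N(\lambda)=j'-1)\,d\lambda\leq Ch/(nt)$. Now integrate over $z$ in polar coordinates about $y$, using Lemma~\ref{lem:reg}(iv). The result is at most $Ch^{p-1}\cdot th^{-p}\cdot h/(nt)=C/n$. Summing over $j,j'$ proves (\ref{eq:shared}).

\paragraph{Reduction to a generating function.}
Given $X_1$, the point $X_2$ is its $k$-th or $(k+1)$-th neighbour with probability $2/(n-1)$. So this event, and the symmetric one, contribute no more than the right side of (\ref{eq:cov}). By (\ref{eq:shared}) the same is true of the event that the two pairs of neighbours meet. In the remaining case all six points are distinct. Given $x,z$, this case contributes
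\begin{equation}\label{eq:six}
(n-2)(n-3)(n-4)(n-5)\,E\big[\phi(x,X_3,X_4)\phi(z,X_5,X_6)\chi_1\chi_2\big],
\end{equation}
where $\chi_1$ indicates that $X_3,X_4$ are the $k$-th and $(k+1)$-th neighbours of $x$, and $\chi_2$ does the same for $X_5,X_6$ and $z$.

Condition further on the four radii. Let $B_1$ be the open ball about $x$ with $X_3$ on its boundary, and let $A_1$ be the open annulus about $x$ between $X_3$ and $X_4$. Define $B_2,A_2$ in the same way about $z$. Let $N$ now be the counting measure of $X_7,\dots,X_n$, and put $k_1=k-1-\one_{B_1}(z)$ and $k_2=k-1-\one_{B_2}(x)$. Then $\chi_1=\chi_1'\one\{X_5,X_6\notin A_1\}$, where
\[
\chi_1'=\one\big\{z\notin A_1,\ N(A_1)=0,\ N(B_1)+\one_{B_1}(X_5)+\one_{B_1}(X_6)=k_1\big\},
\]
and similarly for $\chi_2$. If $\chi_1'\chi_2'=1$, then $X_3,X_4$ have ranks within $3$ of $k$ from $x$, and $X_5,X_6$ have ranks within $3$ of $k$ from $z$. At most $7^4$ ordered quadruples of sample points can have this property. If in addition $\chi_1\chi_2=0$ and both values of $\phi$ are nonzero, then the event defining $\pi(x,z)$ occurs. So replacing $\chi_1\chi_2$ by $\chi_1'\chi_2'$ changes (\ref{eq:six}) by at most $Ch^{-2a}\pi(x,z)$, which is covered by (\ref{eq:shared}).

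Given the radii and $N$, the factor $\chi_1'$ depends only on $X_5,X_6$, and $\chi_2'$ only on $X_3,X_4$. Therefore the expectation given the radii is $\one\{z\notin A_1,x\notin A_2\}\,\Gamma$, where $\Gamma$ is the coefficient of $w_1^{k_1}w_2^{k_2}$ in $P_1(w_1)P_2(w_2)\Psi^{n-6}$. Here $A=A_1\cup A_2$,
\[
\Psi=\int_{A^c}w_1^{\one_{B_1}}w_2^{\one_{B_2}}d\mu,\qquad P_1(w)=E\big[\phi(z,X_5,X_6)\,w^{\one_{B_1}(X_5)+\one_{B_1}(X_6)}\mid\text{radii}\big],
\]
and $P_2$ is defined symmetrically. If $x\not\sim z$, then $P_1\equiv0$. From now on let $x\sim z$. Writing $w^{\one_B}=1+(w-1)\one_B$ and using the centring, we find
\begin{equation}\label{eq:P}
|P_j(w)|\leq Ch^{-a}|w-1|^\nu\qquad\text{for }|w|\leq2.
\end{equation}

\paragraph{Bounding the coefficient.}
Put $t_j=\mu(B_j)\in[t/2,2t]$, $s_j=\mu(A_j)$, and $\delta=1+n\mu(B_1\triangle B_2)\leq5k$. We apply Cauchy's formula on the circles
\[
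w_1=e^{\beta_1+\beta_2+i\theta_1},\quad w_2=e^{-\beta_2+i\theta_2},\qquad\beta_1=\pm\frac1{4\sqrt k},\quad\beta_2=\pm\frac1{4\sqrt\delta}.
\]
Let $\psi=\beta_1\one_{B_1}+\beta_2(\one_{B_1}-\one_{B_2})$ and $\vartheta=\theta_1\one_{B_1}+\theta_2\one_{B_2}$, so that $\Psi=\int_{A^c}e^{\psi+i\vartheta}d\mu$. We have $|\psi|\leq1/2$ and $n\int\psi^2d\mu\leq C$. The quantity $\Psi_0=\int_{A^c}e^\psi d\mu$ satisfies $\Psi_0\leq2$ and
\[
\Psi_0\leq1+\int\psi\,d\mu+\int\psi^2d\mu-\mu(A)/2.
\]
Both $\psi$ and $\vartheta$ vanish outside $A\cup B_1\cup B_2$, on a set of mass at least $1-4t\geq1/2$. Hence
\[
\Psi_0^2-|\Psi|^2=\iint_{A^c\times A^c}e^{\psi(y)+\psi(y')}\big(1-\cos(\vartheta(y)-\vartheta(y'))\big)\,d\mu\,d\mu\geq\frac12\int_{A^c}(1-\cos\vartheta)\,d\mu.
\]
Combining these bounds gives
\begin{equation}\label{eq:Psi}
|\Psi|\leq\exp\Big(\int\psi\,d\mu+\frac Cn-\frac38\mu(A)-\frac1{16}\int(1-\cos\vartheta)\,d\mu\Big).
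\end{equation}
Choose the signs of $\beta_1,\beta_2$ opposite to those of $nt_1-k$ and $t_1-t_2$. Then
\begin{equation}\label{eq:tilt}
|w_1|^{-k_1}|w_2|^{-k_2}e^{(n-6)\int\psi\,d\mu}\leq C\exp\Big(-\frac{|nt_1-k|}{4\sqrt k}-\frac{n|t_1-t_2|}{4\sqrt\delta}\Big).
\end{equation}

On $B_1\setminus B_2$, $B_2\setminus B_1$ and $B_1\cap B_2$, the function $\vartheta$ equals $\theta_1$, $\theta_2$ and $\theta_1+\theta_2$. The largest of the three masses is at least $t/4$. Any two of them sum to at least $\mu(B_1\triangle B_2)/8$, so the second largest is at least $\mu(B_1\triangle B_2)/16$. Take the angles belonging to the two largest masses as coordinates $\varphi_1,\varphi_2\in[-\pi,\pi]$ on the torus. This change preserves measure, and
\[
1+n\int(1-\cos\vartheta)\,d\mu\geq c(k\varphi_1^2+\delta\varphi_2^2),\qquad|w_j-1|\leq C(\delta^{-1/2}+|\varphi_1|+|\varphi_2|).
\]
Integrating over the torus and using (\ref{eq:P})--(\ref{eq:tilt}), we obtain
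\begin{equation}\label{eq:Gamma}
|\Gamma|\leq\frac{Ch^{-2a}}{k^{1/2}\delta^{\nu+1/2}}\exp\Big(-\frac{|nt_1-k|}{4\sqrt k}-\frac{n|t_1-t_2|}{4\sqrt\delta}-cn(s_1+s_2)\Big).
\end{equation}

\paragraph{Integrating.}
Let $\delta_0=1+k|x-z|/h$. We claim that $\delta\geq c\delta_0$. By symmetry, assume that the radius $r$ of $B_2$ is at least that of $B_1$, and put $e=(z-x)/|z-x|$. The points $z+\lambda u$ with $u\cdot e\geq1/2$ and $r-\min(r,|x-z|)/2<\lambda<r$ lie in $B_2\setminus B_1$. By Lemma~\ref{lem:reg}(i) and (ii) their mass is at least $ct|x-z|/h$, which proves the claim. Consequently, for $y\geq0$,
\[
\delta^{-\nu-1/2}e^{-y/(4\sqrt\delta)}\leq C(\delta+y^2)^{-\nu-1/2}\leq C(\delta_0+y^2)^{-\nu-1/2}.
\]
The masses enclosed by the four radii are independent uniform variables. So $(t_1,s_1,t_2,s_2)$ has density $1$ on the relevant set. Integrating (\ref{eq:Gamma}) against $n^4\,dt_1ds_1dt_2ds_2$ gives at most $Ch^{-2a}\delta_0^{-\nu}$. By Lemma~\ref{lem:reg}(v), the integral of this over $z\sim x$ is at most $C\Lambda_\nu h^{-2a}/n$. Integrating over $x$ proves (\ref{eq:cov}).\qed

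\subsection*{Proof of Theorem~\ref{thm:lower}}

We condition so that the statistic becomes a sum of independent terms, an idea used for fixed $k$ by \citet{AB}. To allow $k$ to grow, we move each point by about the gap between successive neighbour distances.

By passing to subsequences we may assume that $k$ is constant or that $k\to\infty$. After translating and rescaling, $f$ lies between two positive constants on $B_4$, where $B_r=B_r(0)$ in this proof. Put $h=t^{1/p}$ and $\ell=\theta h/k$, with a constant $\theta\in(0,1]$ to be chosen. Fix a unit vector $e$, take independent fair signs $\varepsilon_i$ independent of the sample, and set $Z_i=X_i-\ell\varepsilon_ie$. The $Z_i$ are independent, with a common density which lies between two positive constants on $B_3$. Given $Z=(Z_i)$ the signs are independent, and if $Z_i\in B_3$ then each value of $\varepsilon_i$ has probability at least $c$.

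Given $Z$, regard $S=p^{-2}\sum_j\tr\Phi_j$ as a function of the signs. Let $\Delta_iS$ be its value at $\varepsilon_i=1$ minus its value at $\varepsilon_i=-1$. Let $D_{j,k}$ now denote neighbour distances within $Z$. The signs change each distance by at most $2\ell$. So the $j$-th summand depends only on the signs indexed by
\[
V_j=\{j\}\cup\{l:D_{j,k}-4\ell\leq|Z_l-Z_j|\leq D_{j,k+1}+4\ell\}.
\]
Join two indices by an edge if they lie in a common $V_j$.

\paragraph{The degrees are bounded in mean.}
Let $\Omega$ be the event that every ball of radius $1/8$ centred in $B_2$ contains at least $k+4$ of the $Z_i$. Then $P(\Omega)\to1$. Let $E_j=\{Z_j\in B_2,\ D_{j,k+1}\leq1/8\}$. On $\Omega$, if $Z_1\in B_1$ and $1\in V_j$, then $E_j$ holds. Indeed, if $Z_j\notin B_2$, the ball of radius $1/8$ centred at distance $1/2$ from $Z_1$ towards $Z_j$ shows that $D_{j,k+1}\leq|Z_1-Z_j|-3/8$.

Condition on $Z_1$, $D_{1,k}$ and $D_{1,k+1}$, within $E_1$. Then $|V_1|-3$ is a sum of two binomial counts. Their means are at most $\min(k,Ch/D_{1,k})$ and $C(1+D_{1,k+1}/h)^{p-1}$. By (\ref{eq:beta}), $E[|V_1|^2;E_1]\leq C$. Exchangeability gives
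\begin{equation}\label{eq:deg}
E[\deg(1);Z_1\in B_1,\Omega]\leq\sum_jE\big[|V_j|\one\{1\in V_j\};E_j\big]=E[|V_1|^2;E_1]\leq C.
\end{equation}

We next show that, for a suitable $\theta$, some $c_0>0$ and all large $n$,
\begin{equation}\label{eq:infl}
P\big(Z_1\in B_1,\ |\Delta_1S|\geq c_0h^{-2}\big)\geq c_0.
\end{equation}

\paragraph{Proof of (\ref{eq:infl}) for constant $k$.}
Choose a finite set $\mathcal C$ in the interior of $B_3$. It consists of $0$, $e$, $-e$, exactly $k$ points with $0<|y|<1$, and points with $|y|>1$, of which at least $k+2$ lie within $1/4$ of each point of $\partial B_2$. Choose the free points generically. Then no point of $\mathcal C$ is equidistant from two others, except $0$ from $\pm e$. Also the $k$-th neighbour $y_0$ of $0$ satisfies $y_0\cdot e\neq0$.

Move the point $0$ to $\pm(\theta/k)e$. As $\theta\to0$, its summand in $S$ tends to $\pm y_0\cdot e/|y_0|^2$, while the other summands are continuous. Fix $\theta$ so small that the two configurations have no tied distances and give different values of $S$. The difference stays bounded away from zero under small perturbations of the other points.

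The point $Z_1$ is independent of $X_2,\dots,X_n$, and $h^p=k/n$. So with probability at least $c$ we have $Z_1\in B_1$, and $\{(X_l-Z_1)/h:l\geq2\}\cap B_3$ is such a perturbation of $\mathcal C\setminus\{0\}$. In these coordinates, points of $B_2$ have their $k+1$ nearest neighbours in $B_3$. Points outside $B_2$ do not have the moving point among theirs. Hence $\Delta_1S$ is $h^{-2}$ times the difference for the finite configuration, and (\ref{eq:infl}) follows.

\paragraph{Proof of (\ref{eq:infl}) for $k\to\infty$.}
Take $\theta=1$. For a large constant $L$, given $Z_1\in B_2$, we have $h/L\leq D_{1,k-1}\leq D_{1,k+1}\leq Lh$ with probability tending to one. Let $\alpha>0$ be small in terms of $L$. Let $\mathcal A$ be the event that $Z_1\in B_1$, $h/L\leq D_{1,k-1}\leq Lh$, and:
\begin{itemize}
\item the distances $D_{1,k},D_{1,k+1},D_{1,k+2}$ exceed $D_{1,k-1}$ by $5\ell,10\ell,13\ell$, each to within $\ell/20$, while $D_{1,k+3}>D_{1,k-1}+20\ell$;
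\item the directions to these three neighbours are within $\alpha$ of $e,e,-e$ respectively.
\end{itemize}
Given $Z_1$ and $D_{1,k-1}$, this asks for one point in each of three sets with mass of order $1/n$, and no other point in a shell of mass $O(1/n)$. So $P(\mathcal A)\geq c$.

On $\mathcal A$, let $l,l'$ index the $(k+1)$-th and $(k+2)$-th neighbours of $Z_1$. The signs can exchange these two ranks, but cannot otherwise alter which points have ranks $k$ and $k+1$. Moreover
\[
|X_{l'}-X_1|-|X_l-X_1|=\ell(3+2\varepsilon_1-\varepsilon_l-\varepsilon_{l'})
\]
up to an error smaller than $\ell$. The exchange thus occurs for exactly one of the eight values of $(\varepsilon_1,\varepsilon_l,\varepsilon_{l'})$. The first summand of $S$ is $D_{1,k}^{-2}(-1+O(\alpha)+o(1))$ for that value, and $D_{1,k}^{-2}(1+O(\alpha)+o(1))$ for the other seven. Its third difference $\Delta_1\Delta_l\Delta_{l'}$ has absolute value at least $(Lh)^{-2}$.

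We show that, outside an event of probability $o(1)$, no other summand depends on all three signs. Call $j$ \emph{tame} if $D_{j,k+1}\leq Lh$ and $D_{j,k+1}-D_{j,k}\leq h/\sqrt k$. Then $P(E_1,\ 1\text{ not tame})\to0$. As in (\ref{eq:deg}), the probability that $Z_1\in B_1$, $\Omega$ holds, and $1\in V_j$ for some $j$ which is not tame, is at most $E[|V_1|;E_1,\ 1\text{ not tame}]$. This tends to zero by Cauchy--Schwarz.

Suppose then that $j\neq1$ is tame and $1,l,l'\in V_j$. The distances from $Z_j$ to the other members of $V_j$ agree to within $o(h)$. This excludes $j\in\{l,l'\}$, since $Z_l$ and $Z_{l'}$ lie on nearly opposite sides of $Z_1$. For any other $j$, use the identity
\begin{multline*}
|Z_l-Z_j|^2+|Z_{l'}-Z_j|^2-2|Z_1-Z_j|^2\\
=|Z_l-Z_1|^2+|Z_{l'}-Z_1|^2+2(Z_l+Z_{l'}-2Z_1)\cdot(Z_1-Z_j).
\end{multline*}
The left side is $o(h^2)$, and the right side is at least $(2L^{-2}-C\alpha L^2)h^2$. For small $\alpha$ this is a contradiction.

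So on a $Z$-measurable event of probability at least $c$, $|\Delta_1\Delta_l\Delta_{l'}S|\geq(Lh)^{-2}$ whatever the other signs. Then $|\Delta_1S|\geq(Lh)^{-2}/4$ for at least one of the four values of $(\varepsilon_l,\varepsilon_{l'})$. This proves (\ref{eq:infl}).

\paragraph{Conclusion.}
By (\ref{eq:deg}) and (\ref{eq:infl}) there is an integer $d$ such that, with probability at least $c_0/2$, we have $Z_1\in B_1$, $\deg(1)\leq d$ and $|\Delta_1S|\geq c_0h^{-2}$. Colour the indices with $Z_i\in B_1$ and $\deg(i)\leq d$ greedily with $d+1$ colours, so that adjacent indices have different colours. The colouring depends only on $Z$. For some colour, the number $N$ of its indices with $|\Delta_iS|\geq c_0h^{-2}$ has mean at least $2c_1n$, where $c_1>0$ is a constant. Hence $P(N\geq c_1n)\geq c_1$.

Condition on $Z$ and on all signs not of this colour. Each $V_j$ contains at most one index of this colour. So $S$ is a constant plus $\frac12\sum_i\varepsilon_i\Delta_iS$, summed over this colour, and these $\Delta_iS$ and $N$ are now fixed. Write $\mathcal Q(Y,\lambda)=\sup_aP(a\leq Y\leq a+\lambda)$. The Kolmogorov--Rogozin inequality \citep{Rog} states that, for independent $Y_i$ and $\lambda\geq\lambda_0>0$,
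\[
\mathcal Q\Big(\sum_iY_i,\lambda\Big)\leq C\,\frac\lambda{\lambda_0}\Big(\sum_i\big(1-\mathcal Q(Y_i,\lambda_0)\big)\Big)^{-1/2}.
\]
Take $\lambda_0=c_0h^{-2}/2$ and $\lambda=c_2\sqrt n\,h^{-2}$ with $c_2$ small. On $\{N\geq c_1n\}$, every interval of length $\lambda$ contains $S$ with conditional probability at most $1/2$. So $S$ misses any given such interval with probability at least $c_1/2$. Since $\tr I(\X_n,k)=p^2S/n$, the theorem follows.\qed

\subsection*{Proof of Proposition~\ref{prop:inf}}

Here $\sigma_{x,r}$ and $m$ are defined by restricting $f$ to spheres. Since $f$ is bounded and $k>2/p$, $\Phi_1$ is integrable. Condition on $X_1=x$ and on its $(k-1)$-th and $(k+2)$-th neighbour distances, the former being zero if $k=1$. The two neighbours between these distances, taken in random order, are independent and identically distributed. By (\ref{eq:Phi}), the conditional mean of $p^{-2}\tr\Phi_1$ is therefore the squared length of the conditional mean of $(u/r+v/s)/2$. Jensen's inequality gives
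\begin{equation}\label{eq:pos}
E\tr I(\X_n,k)\geq\int|a_n|^2d\mu,\qquad a_n(x)=\frac p2E\left[\frac{m(x,T_1)}{R(x,T_1)}+\frac{m(x,T_2)}{R(x,T_2)}\right].
\end{equation}

(i) For continuous $f$ the function $F_x(r)$ is again continuously differentiable, so (\ref{eq:gradR}) holds. Let $\varphi$ be a smooth vector field with compact support in $U=\{f>0\}$. For almost every $\tau$,
\[
p\int\varphi\cdot\frac mR\,dx=-\int(\operatorname{div}\varphi)\log\frac\tau{v_0R^p}\,dx.
\]
The right side tends to $-\int(\operatorname{div}\varphi)\log f\,dx$ as $\tau\to0$. The left side is bounded when $\tau$ is bounded away from zero. Thus $a_n\to\nabla\log f$ as distributions on $U$. If the left side of (\ref{eq:pos}) were bounded along a subsequence, weak compactness in $L^2(\mu)$ would give $g\in H^1_{\rm loc}(U)$ and $\int_U|\nabla g|^2<\infty$. The functions $(g-\epsilon)_+$, $\epsilon>0$, would then be bounded in $H^1(\R^p)$. This gives $g\in H^1(\R^p)$, contrary to the assumption.

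(ii) Take the unit ball, and let $1/2\leq|x|<1$ and $\hat x=x/|x|$. The law $\sigma_{x,r}$ is uniform on the cap
\[
\{u:u\cdot\hat x\leq(1-|x|^2-r^2)/(2r|x|)\}.
\]
So $-m\cdot\hat x\geq0$ always. If $r\geq4(1-|x|)$, the cap lies in $\{u\cdot\hat x\leq1/2\}$ and $-m\cdot\hat x\geq c$. Put $h=t^{1/p}$. By (\ref{eq:beta}), $ch\leq R(x,T_1)\leq Ch$ with probability at least $1/2$. Hence $|a_n|\geq c/h$ on a boundary layer of width $ch$, and (\ref{eq:pos}) is at least $c/h$. When $p>4$, (\ref{eq:ES}) gives $\Var\tr I(\X_n,k)\leq Ck^{2-4/p}/n^{1-4/p}$. Chebyshev's inequality completes the proof.\qed

\end{document}
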